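# The exact uniform rate of the maximum likelihood estimate of a Lipschitz density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum likelihood estimate of a density on $\mathbb R^d$ that has an unknown compact convex support and is Lipschitz on it, with a known bound on the Lipschitz constant. Carando, Fraiman and Groisman proved that this estimate is uniformly consistent on compact subsets of the interior of the support. Under the same hypothesis we show that its error is almost surely $O(r_n)$, uniformly on the whole convex hull of the sample. Here $r_n=(\log n/n)^{1/(d+2)}$ for $d\le2$ and $r_n=n^{-1/(2d)}$ for $d\ge3$. The density may vanish, and its slope may equal the prescribed bound. The rate is exact in the worst case. For $d\le 2$ it is the minimax rate. For $d\geq3$ it is slower than the minimax rate, and it is attained almost surely at fixed densities with a steep conical peak.

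*Key words and phrases.* Density estimation, maximum likelihood, cone estimate, uniform rates.

## 1. Introduction.

A shape restriction can make maximum likelihood work in density estimation without any smoothing. The classical example is the estimate of a decreasing density of Grenander (1956). Carando, Fraiman and Groisman (CFG in what follows) considered densities on $\mathbb R^d$ that are Lipschitz, with a given constant, on an unknown compact convex support. Their main theorem says that the maximum likelihood estimate exists, is unique, and is a maximum of cones centered at the observations. It also says that this *cone estimate* converges almost surely, uniformly on compact subsets of the interior of the support. The proof is a compactness argument and gives no rate.

More is known in regression. Schmidt-Hieber and Zamolodtchikov (2024) obtained uniform rates for Lipschitz least squares in dimension one by perturbing the fit locally, a method used for log-concave densities by Dümbgen and Rufibach (2009). The closest work to ours is Peng (2026), who used cone perturbations to treat least squares on $[0,1]^d$ with a design density bounded away from zero. He found the uniform rate $(\log n/n)^{1/(d+2)}$ for $d\le2$ and the worst-case rate $n^{-1/(2d)}$ for $d\geq 3$. These sharp rates are obtained under a fixed margin between the true Lipschitz constant and the one used in the fit. Wang (2026) found the worst-case risk without a margin, but for squared $L^2$ loss. The exponent $1/(2d)$ goes back to the entropy bounds of Birgé and Massart (1993).

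We prove that the cone estimate has these same uniform rates under the hypothesis of CFG alone. We assume no margin, no lower bound on the density, and no knowledge or smoothness of the convex support. The bound holds on the whole convex hull of the sample.

The idea of perturbing by a cone is taken from the work above, but three further difficulties arise. First, without a margin the perturbation need not be local: it can spread along the lines on which the density has maximal slope. We show that it is then flat on average, so that it captures little noise. Second, the score is weighted by the reciprocal of the estimate, which is large where the density is small. Third, the constraint of total mass one links distant regions through a Lagrange multiplier. Estimating this multiplier for vanishing densities requires a separate argument.

Section 2 contains the upper bound. In Section 3 we show that it cannot be improved. For $d\ge3$ the lower bound holds at a single density, almost surely, for all large $n$.

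Throughout, $P$ is the law of the observations, $P_n$ is the empirical measure, $P\varphi=\int\varphi\,dP$, and $L(g)=P_n\log g$ is the log-likelihood. We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure.

## 2. The rate of the cone estimate

Let $X_1,X_2,\dots$ be independent with density $f$. Multiplying the data by $C^{1/(d+1)}$ turns a Lipschitz bound $C$ into $1$, so the hypothesis of CFG reads as follows.

**H1** The density $f$ vanishes outside a compact convex set $S$ and is $1$-Lipschitz on $S$.

For $R\ge1$, let $\mathcal P_R$ be the class of densities that satisfy H1 with $\operatorname{diam}S\le R$ and $|S|\ge1/R$. Every density satisfying H1 belongs to some $\mathcal P_R$.

Let $\mathcal C_n$ be the convex hull of $X_1,\dots,X_n$, with $n>d$. The maximum likelihood estimate $\hat f_n$ maximizes $L$ among the densities that are $1$-Lipschitz on $\mathcal C_n$ and vanish elsewhere. By Theorem 2.1(i) of CFG,
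$$\hat f_n=u_n\mathbf 1_{\mathcal C_n},\qquad u_n(x)=\max_{1\le i\le n}\big(\hat f_n(X_i)-|x-X_i|\big)_+,\quad x\in\mathbb R^d .$$
Put
$$r_n=(\log n/n)^{1/(d+2)}\quad(d=1,2),\qquad r_n=n^{-1/(2d)}\quad(d\ge3).$$

**Theorem 2.1.** *There are $A$ and $n_0$, depending only on $d$ and $R$, such that the following holds for every $f\in\mathcal P_R$.*

(i) *If $n\ge n_0$, then with probability at least $1-n^{-2}$,*
$$\sup_{\mathcal C_n}|\hat f_n-f|\le\sup_S|u_n-f|\le Ar_n,\qquad\int_{\mathbb R^d}|\hat f_n-f|\le Ar_n .$$

(ii) *If $S$ is the support of $f$, then for every compact set $K\subset S^\circ$,*
$$\limsup_{n\to\infty}r_n^{-1}\|\hat f_n-f\|_{L^\infty(K)}\le A\qquad a.s.$$

Since $\hat f_n$ vanishes outside $\mathcal C_n$, it cannot in general converge uniformly on $S$. The theorem shows that the untruncated maximum of cones does.

We write $u=u_n$, $r=r_n$ and $e=u-f$, and we take $n$ large. Constants denoted by $A$ or $c$, or hidden in $\lesssim$, depend only on $d$ and $R$ and may change from line to line. We shall use
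$$f\le2R,\qquad n^{-1/d}\le r^2,\qquad \log n/n\le r^{d+2}.\tag{2.1}$$
If $D$ is convex with diameter at most $R$, a homothety centered at $x\in D$ gives
$$|D\cap B(x,t)|\ge(t/R)^d|D|,\qquad 0<t\le R.\tag{2.2}$$
Finally we fix the exponents
$$p=d+1,\quad q=\frac{d+1}{d},\quad\gamma=16(d+2),\quad k=\gamma d,\quad\alpha=\frac1{200p\gamma}.$$

### 2.1. How to perturb the estimate.

**Lemma 2.2.** *There is $\lambda\in[0,1]$ with the following properties.*

(i) *If $u+t\varphi$ is nonnegative and $1$-Lipschitz on $\mathcal C_n$ for all small $t>0$, then $P_n(\varphi/u)\le\lambda\int_{\mathcal C_n}\varphi$.*

(ii) *If $g$ is $1$-Lipschitz and $\Phi\ge0$ is nondecreasing and locally Lipschitz, then*
$$P_n\big[\Phi(g-u)/u\big]\le\lambda\int_{\mathcal C_n}\Phi(g-u),\tag{2.3}$$
$$P_n\,\Phi(u-g)\ge\lambda\int_{\mathcal C_n}u\,\Phi(u-g).\tag{2.4}$$

*Proof.* The supremum of $L$ over the nonnegative $1$-Lipschitz functions on $\mathcal C_n$ with integral $a$ is a finite concave function of $a>0$. Let $\lambda$ be a supergradient at $a=1$. Then $u$ maximizes $L(g)-\lambda\int_{\mathcal C_n}g$ over all nonnegative $1$-Lipschitz $g$, and differentiation gives (i). The choices $\varphi=1$ and $\varphi=-u$ show that $0\le\lambda\le1$.

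For small $t$, on the bounded range of $(u,g)$, the maps
$$(y,z)\mapsto y+t\Phi(z-y),\qquad (y,z)\mapsto y\big(1-t\Phi(y-z)\big)$$
are nonnegative, and their partial derivatives are nonnegative with sum at most one. Composed with $(u,g)$, they therefore give $1$-Lipschitz functions. Now apply (i). □

We put $\delta=1-\lambda$.

### 2.2. How the sample fluctuates.

For $r\le b\le r^{1/2}$, fix a maximal $b$-separated subset of $S$, and let $\mathcal K_b$ be the family of its Voronoi cells in $S$. The cells are convex and have diameter at most $2b$. By (2.2) their volume is of order $b^d$. Put
$$\nu_b=r^{3/2}b^{-1/2},\qquad F_K=b+\sup_Kf .$$
In particular $\nu_r=r$.

The next lemma bounds the noise by an integral of the gradient of the test function, rather than by its Lipschitz constant. Bounds of this type are familiar in optimal matching (Ambrosio, Stra and Trevisan (2019)), and Wang (2026) uses a related integral representation in regression.

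**Lemma 2.3.** *For each such $b$, the following hold with probability at least $1-n^{-3}$. For every $K\in\mathcal K_b$ and every Lipschitz $\varphi$,*
$$\Big|\int_K\varphi\,d(P_n-P)\Big|\lesssim\nu_bF_K^{1/2}\Big(\int_K|\varphi|+b|K|^{1/q}\|\nabla\varphi\|_{L^p(K)}\Big).\tag{2.5}$$
*For every Lipschitz $\zeta\ge0$,*
$$|K|\sup_K\zeta^p\lesssim\int_K\big(\zeta^p+b^p|\nabla\zeta|^p\big),\tag{2.6}$$
$$|(P_n-P)\zeta^p|\lesssim\nu_b\int_S(b+f)^{1/2}\big(\zeta^p+b^p|\nabla\zeta|^p\big).\tag{2.7}$$

*Proof.* Let $\varphi_K$ be the mean of $\varphi$ on $K$. Integrating along segments, as in Lemma 7.16 of Gilbarg and Trudinger (1983), we get for $x\in K$
$$\varphi(x)-\varphi_K=\int_KH(x,z)\cdot\nabla\varphi(z)\,dz,\qquad H(x,z)=\frac{x-z}{|K|}\int_0^1\mathbf 1_K\Big(x+\frac{z-x}t\Big)\frac{dt}{t^{d+1}} .$$
The inner integrand vanishes for $t<|x-z|/(2b)$, so $|H(x,z)|\lesssim|x-z|^{1-d}$. Since $q(d-1)<d$,
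$$\|H(x,\cdot)\|_{L^q(K)}\lesssim b^{1-d+d/q}.\tag{2.8}$$
Hölder's inequality now gives (2.6). Moreover,
$$\int_K\varphi\,d(P_n-P)=\varphi_K\,(P_n-P)(K)+\int_K\xi\cdot\nabla\varphi,\qquad\xi(z)=\int_KH(x,z)\,d(P_n-P)(x).$$

Write $F=F_K$, so that $r\le F\lesssim1$. By (2.1),
$$\Delta:=\sqrt{Fb^d\log n/n}+\log n/n\lesssim\nu_bF^{1/2}b^d .$$
Bernstein's inequality gives $|(P_n-P)(K)|\lesssim\Delta$ with probability at least $1-n^{-5}$. It remains to prove that
$$\|\xi\|_{L^q(K)}\lesssim\nu_bF^{1/2}b^{1+d/q}.\tag{2.9}$$

Split $\xi(z)=\xi_1(z)+\xi_2(z)$ according to whether $|x-z|\le n^{-1/d}$ or not. For independent centered real variables and $1\le q\le2$ one has $E|\sum Y_i|^q\le2\sum E|Y_i|^q$ (von Bahr and Esseen (1965)). Applied to each coordinate, this gives
$$E|\xi_1(z)|^q\lesssim n^{1-q}F\int_{|y|\le n^{-1/d}}|y|^{q(1-d)}dy\lesssim Fn^{-q/d}.$$
Also
$$E|\xi_2(z)|^2\lesssim\frac Fn\int_{n^{-1/d}<|y|\le2b}|y|^{2-2d}dy .$$
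The last bound is of order at most $Fb/n$, $F\log n/n$ or $Fn^{-2/d}$ when $d=1$, $d=2$ or $d\ge3$, respectively. In each case it is $\lesssim Fr^3b=F\nu_b^2b^2$. Since $F^{1/q}\lesssim F^{1/2}$ and $n^{-1/d}\le\nu_bb$, the bound (2.9) holds in expectation.

By (2.8), the $i$th difference of the Doob martingale of $\|\xi\|_{L^q(K)}$ is bounded by
$$An^{-1}b^{1-d+d/q}\big(\mathbf 1_K(X_i)+P(K)\big).$$
Bernstein's inequality for martingales (Freedman (1975)) shows that the norm exceeds its mean by at most $Ab^{1-d+d/q}\Delta$, with probability at least $1-n^{-5}$. This proves (2.9). There are $O(n^{1/2})$ cells, so (2.5) follows by a union bound.

Finally, Young's inequality gives
$$b|K|^{1/q}\|\nabla\zeta^p\|_{L^p(K)}\lesssim|K|\sup_K\zeta^p+b^p\int_K|\nabla\zeta|^p .$$
Since $F_K\lesssim b+f$ on $K$, (2.7) follows from (2.5) and (2.6). □

**Lemma 2.4.** *With probability at least $1-n^{-3}$,*
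$$P(S\setminus\mathcal C_n)\lesssim r^2,\qquad P(K\setminus\mathcal C_n)\lesssim r|K|\quad\text{for all }K\in\mathcal K_r.\tag{2.10}$$

*Proof.* Let $D=S$ and $a=R$, or let $D\in\mathcal K_r$ and $a=2r$. By the entropy bound of Bronshtein (1976), which is elementary for $d=1$, the compact convex subsets of $D$ have an $r^2$-net in Hausdorff distance whose log-cardinality is
$$\lesssim N:=(a/r^2)^{(d-1)/2}+\log n .$$
Add the empty set to the net. For $G$ in the net, let $G'$ be its closed $r^2$-neighborhood. The set $D\setminus G'$ contains no observation with probability at most $\exp(-nP(D\setminus G'))$. Hence, with probability at least $1-n^{-5}$, each of these sets that contains no observation has mass $\lesssim N/n$.

Choose $G$ within distance $r^2$ of the convex hull of the observations in $D$, taking $G$ empty if there are none. Then $D\setminus G'$ contains no observation, and $|G'\setminus\mathcal C_n|\lesssim a^{d-1}r^2$ by Steiner's formula. Thus
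$$P(D\setminus\mathcal C_n)\lesssim a^{d-1}r^2+N/n .$$
By (2.1), this is $\lesssim r^2$ for $D=S$ and $\lesssim r^{d+1}$ for a cell. A union bound completes the proof. □

For the rest of this section we work on the event where (2.10) holds and where the conclusions of Lemma 2.3 hold for $b=r$ and $b=r^{1-\alpha}$. Its probability is at least $1-n^{-2}$. On this event $P(\mathcal C_n)\ge1/2$, so $|\mathcal C_n|\gtrsim1$. Since $u$ is $1$-Lipschitz and has integral one over $\mathcal C_n$, it follows that $\sup_Su\lesssim1$.

### 2.3. How to compare with a cone.

Let $v$ be $1$-Lipschitz on $S$, let $x_0\in S$, and let $0<s\le r$. Define
$$\rho=|x-x_0|,\qquad\psi=\rho+v-v(x_0),\qquad\chi=(1-\psi/s)_+,\qquad m=\frac s{s+\rho},\qquad V=\int_S\chi^k.\tag{2.11}$$
The function $\psi$ is $2$-Lipschitz, vanishes at $x_0$, and is nondecreasing along rays from $x_0$. Hence $0\le\chi\le1$, and $\chi\ge1/2$ where $\rho\le s/4$. In particular $V\gtrsim s^d$.

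The support of $\chi$ can be much larger than a ball of radius $s$. The next lemma controls the gradient of $\chi$ regardless, and is what replaces a Lipschitz margin. Taking a high power of a cutoff is a standard device in elliptic equations.

**Lemma 2.5.** (i) *If $\omega$ is a positive Lipschitz function of $\rho$, then*
$$s^p\int_S\omega\,\chi^{k-p}|\nabla\chi|^p\lesssim\int_S\chi^{k-d}\big(\omega m+s(\omega')_+\big).$$

(ii) *If $\Lambda\ge0$ and $0\le w\le w_0/m$ for a number $w_0$, then*
$$\Lambda\int_Sw\chi^{k-d}m^{1/16}\lesssim\int_Sw\chi^k+\Lambda^\gamma w_0s^d .$$

*Proof.* Almost everywhere,
$$|\nabla\psi|^2=1+2\partial_\rho v+|\nabla v|^2\le2\partial_\rho\psi .$$
So $|\nabla\chi|\le2/s$ and $|\nabla\chi|^2\le-(2/s)\partial_\rho\chi$. Therefore
$$s^p\chi^{k-p}|\nabla\chi|^p\lesssim-s\,\partial_\rho(\chi^{k-d}),$$
and the right side is nonnegative.

On $\{\rho\le s/4\}$ the inequality in (i) holds pointwise. The contribution of the rest of $S$ is at most a constant times $-s\int_S\tilde\omega\,\partial_\rho(\chi^{k-d})$, where $\tilde\omega=\omega\min(1,4\rho/s)$. Integrate by parts along each ray from $x_0$; by convexity the ray meets $S$ in a segment. The boundary term at $x_0$ is zero, and the one on $\partial S$ is nonpositive. Since
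$$s(\tilde\omega\rho^{d-1})'\le\big(s(\omega')_++5d\,\omega m\big)\rho^{d-1},$$
we obtain (i).

For (ii), Young's inequality gives $\chi^{k-d}y\le\chi^k+y^\gamma$ for $y\ge0$. Take $y=\Lambda m^{1/16}$ and use $\int_S wm^{d+2}\le w_0\int_{\mathbb R^d} m^{d+1}\lesssim w_0s^d$. □

We now bound the estimate from below at an arbitrary point.

**Lemma 2.6.** *Let $b\in\{r,r^{1-\alpha}\}$, $r^2\le s\le r$ and $s\le t\le R$. Suppose that $f\le u+A_0(b+t)$ on $S$. For $x_0\in S$, define $V$ by (2.11) with $v=u$. Then*
$$\frac{c_0\,\delta\,u(x_0)}{\log n}-e(x_0)\le s+t+A\nu_b\Big((t+u(x_0))^{1/2}+r^{1/8}\Big)\Big(1+\Big(\frac bs\Big)^{p\gamma}\frac{s^d}V\Big).\tag{2.12}$$
*Here $c_0\in(0,1]$ depends only on $d$ and $R$, while $A$ may also depend on $A_0$.*

*Proof.* Put
$$U=u(x_0)+s+t,\qquad w=\frac1{\max(t,U-\rho)},\qquad Z=\int_Sw\chi^k .$$
As a function of $\rho$, the weight satisfies $0\le w'\le w^2$, $sw\le1$ and $w(x_0)\le w\le w(x_0)/m$.

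Where $\chi>0$ we have $0\le u<U-t-\rho$. Thus $1/w=U-\rho>u$ there. Since $f\ge f(x_0)-\rho$, we also have there
$$fw\ge1-\big(e(x_0)+s+t\big)w .$$
Apply (2.3) with $g=u(x_0)+s-\rho$ and $\Phi(z)=(z_+/s)^k$. It gives $P_n(w\chi^k)\le P_n(\chi^k/u)\le\lambda V$. Consequently
$$\delta V-\big(e(x_0)+s+t\big)Z\le(P-P_n)(w\chi^k).\tag{2.13}$$

**The right side.** Let $\Omega=(b+1/w)^{1/2}$, $\Lambda=(b/s)^p$ and $\Theta=(t+u(x_0))^{1/2}+r^{1/8}$. The function $\Omega$ is nonincreasing in $\rho$, and $\Omega\lesssim\Theta$. The hypothesis gives $(b+f)^{1/2}\lesssim\Omega$ where $\chi>0$.

Apply (2.7) to $\zeta=w^{1/p}\chi^{k/p}$, for which
$$|\nabla\zeta|^p\lesssim w\chi^{k-p}|\nabla\chi|^p+w^{p+1}\chi^k .$$
For the first term use Lemma 2.5(i) with $\omega=w\Omega$, noting that $(\omega')_+\le w^2\Omega$. For the second use $(bw)^p\le\Lambda sw$. The result is
$$|(P-P_n)(w\chi^k)|\lesssim\nu_b\Big(\Theta Z+\Lambda\int_Sw\chi^{k-d}(\Omega m+sw\Omega)\Big).$$
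Since $m\gtrsim r^2$,
$$sw\Omega\le2b^{1/2}\le2r^{1/4}\lesssim r^{1/8}m^{1/16}.$$
So $\Omega m+sw\Omega\lesssim\Theta m^{1/16}$. Lemma 2.5(ii) and the inequality $Z\ge w(x_0)V$ now give
$$|(P-P_n)(w\chi^k)|\lesssim\nu_b\Theta Z\big(1+\Lambda^\gamma s^d/V\big).\tag{2.14}$$

**The ratio $V/Z$.** On a ray from $x_0$, the function $j(\rho)=\chi^k\mathbf 1_S$ is nonincreasing and vanishes beyond $U-t$. We have $w\le2/U$ for $\rho\le U/2$. The contribution of $\rho>U/2$ to $\int jw\rho^{d-1}d\rho$ is at most
$$j(U/2)\,U^{d-1}\log_+\frac U{2t}\lesssim\frac{\log n}U\int_0^{U/2}j(\rho)\rho^{d-1}d\rho .$$
Hence $V/Z\gtrsim U/\log n\ge u(x_0)/\log n$. Dividing (2.13) by $Z$ and using (2.14) proves the lemma. □

### 2.4. Proof of Theorem 2.1.

**Deviations below $f$.** Let $M=\max_S(f-u)$, attained at $x_0$, and suppose $M\ge4r$. Apply Lemma 2.6 with $s=b=r$, $t=M/4$ and $A_0=4$. Since $\delta\ge0$ and $V\gtrsim r^d$, it gives $M\le M/2+Ar$. Thus in all cases
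$$f\le u+Ar\quad\text{on }S.\tag{2.15}$$
From now on the hypothesis of Lemma 2.6 holds for every admissible $b$ and $t$.

**Deviations above $f$.** We show that
$$u\le f+A(r+\delta)\quad\text{on }S.\tag{2.16}$$
Let $N=\max_Se$ and suppose $N>0$. If $u(x)=u(X_i)-|x-X_i|$, then $e(X_i)\ge e(x)$. So the maximum is attained at an observation, which we call $x_0$.

Use (2.11) with $v=-u$ and $s=r$. Where $\chi>0$ we have $u>u(x_0)+\rho-r$, and hence
$$e\ge N-r,\qquad f\ge u-N\ge\rho-r.\tag{2.17}$$
Let $\zeta=\chi^{k/p}$. Lemma 2.5, with $\omega=w=\Lambda=1$, gives $\int_S(\zeta^p+r^p|\nabla\zeta|^p)\lesssim V$. Therefore (2.7), (2.6) and (2.10) imply
$$|(P_n-P)\chi^k|\lesssim rV,\qquad\int_{S\setminus\mathcal C_n}f\chi^k\lesssim r\sum_{K\in\mathcal K_r}|K|\sup_K\chi^k\lesssim rV.\tag{2.18}$$
Put $V'=\int_{\mathcal C_n}\chi^k$. Inequality (2.4), with $g=u(x_0)-r+\rho$ and $\Phi(z)=(z_+/r)^k$, gives $P_n\chi^k\ge\lambda\int_{\mathcal C_n}u\chi^k$. By (2.17) and (2.18),
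$$\Big(N-r-\delta\sup_Su\Big)V'\le\int_{\mathcal C_n}(\lambda u-f)\chi^k\le ArV .$$

It remains to compare $V$ with $V'$. By (2.2) applied to $\mathcal C_n$, we have $V'\gtrsim r^d$. For $T\ge1$, (2.17) shows that $f\ge Tr$ on $\{\chi>0,\ \rho\ge(T+1)r\}$. So (2.18) gives
$$V-V'\le A(T+1)^dr^d+AV/T .$$
A large constant $T$ yields $V\lesssim V'$, and (2.16) follows.

**The multiplier.** We shall prove that
$$\delta\lesssim r^{1+\alpha/2}\log n,\quad\text{and in particular}\quad\delta\lesssim r.\tag{2.19}$$
The idea is that $e$ has almost zero integral, while $\delta>0$ pushes it upwards. Where $u$ is small or has a long steep descent, Lemma 2.6 detects this at each point. Elsewhere $u$ can be multiplied by a factor slightly larger than one, and the effect is detected on average.

Let $h=e-c_0\delta u/\log n$. Lemma 2.6 with $s=t=b=r$ gives
$$h\ge-Ar\quad\text{on }S.\tag{2.20}$$
Now set
$$\beta=\tfrac1{100},\qquad s=t=r^{1+\alpha},\qquad b=r^{1-\alpha},\qquad\ell=sr^{-\beta},\qquad\nu=\nu_b=r^{1+\alpha/2},$$
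so that $(b/s)^{p\gamma}=r^{-\beta}$. Call $x\in S$ *low* if $u(x)\le r^{2\beta}$. Call it *steep* if there is $x'\in S$ with
$$|x-x'|=\ell,\qquad u(x)-u(x')\ge\ell-s/4 .$$
We claim that
$$h\ge-A\nu\quad\text{at every low or steep point}.\tag{2.21}$$
At a low point this follows from (2.12) and $V\gtrsim s^d$. At a steep point $x_0$ we have $\psi\le s/4$ on the segment $[x_0,x']$, so $\chi\ge1/4$ within distance $s/4$ of it. By (2.2), $V\gtrsim\ell s^{d-1}=r^{-\beta}s^d$, and (2.12) applies again.

To treat the other points, put $\varepsilon=r^{1/4}$. Take a finite ordered set $Y\subset S$ that is $\varepsilon^2/3$-dense in $S$, and define
$$g(x)=\min_{y\in Y}\big\{(1+\varepsilon)u(y)+|x-y|\big\}.$$
Let $y(x)$ be the first minimizer and let $D(x)=|x-y(x)|$. The function $g$ is $1$-Lipschitz, and on $S$
$$(1+\varepsilon)u-\varepsilon D\le g\le(1+\varepsilon)u+\varepsilon^2.\tag{2.22}$$
Define
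$$\theta=\frac{(g-u-2\varepsilon^2)_+}{\varepsilon\max(u,\varepsilon)} .$$
By (2.22), $0\le\theta\le1$, $\theta=0$ where $u\le\varepsilon$, and $(1-\theta)u\le D+2\varepsilon$. Also $|\nabla\theta|\lesssim\varepsilon^{-2}\le1/b$.

Inequality (2.3), with $\Phi(z)=(z-2\varepsilon^2)_+$, reads $P_n\theta\le\lambda\int_{\mathcal C_n}\theta u$. Since $-h\le\delta u-e=f-\lambda u$, (2.5) gives
$$-\int_{\mathcal C_n}\theta h\le(P-P_n)\theta\lesssim\nu.\tag{2.23}$$

Next we bound $(1-\theta)h$ from below. At low or steep points we use (2.21). If $x$ is not low and $D(x)\le\varepsilon$, then $1-\theta(x)\le3\varepsilon r^{-2\beta}$, and (2.20) gives $(1-\theta)h\ge-A\nu$ at $x$. There remains the set
$$E=\{x\in S:\ D(x)>\varepsilon,\ x\text{ is not steep}\}.$$
We show that it is small.

Each nonempty cell $\{x\in S:y(x)=y\}$ is star-shaped about $y$. Indeed, if $z$ lies between $y(x)$ and $x$, then $y(x)$ is a minimizer at $z$, and every minimizer at $z$ is a minimizer at $x$. Consider a maximal segment of such a cell, issuing from $y$, of length $T>\varepsilon$. Let $x_\rho$ be its point at distance $\rho$ from $y$, and put
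$$a(\rho)=\rho-u(x_\rho)+u(y).$$
This function is nonnegative and nondecreasing. The upper bound in (2.22) gives $a(\rho)\le\varepsilon\rho+\varepsilon^2\le2\varepsilon T$. Since $\ell\le\varepsilon$, it follows that
$$\int_\varepsilon^T\big(a(\rho)-a(\rho-\ell)\big)\,d\rho\le2\varepsilon T\ell .$$
If $x_\rho\in E$, the integrand exceeds $s/4$. By Markov's inequality,
$$\int_0^T\mathbf 1_E(x_\rho)\rho^{d-1}d\rho\le8\varepsilon\,\frac\ell s\,T^d=8d\,\varepsilon r^{-\beta}\int_0^T\rho^{d-1}d\rho .$$
Segments of length at most $\varepsilon$ do not meet $E$. Integrating over directions and summing over cells, we get $|E|\le8d\,\varepsilon r^{-\beta}|S|$.

By (2.20), the contribution of $E$ to $\int_{\mathcal C_n}(1-\theta)h$ is thus at least $-Ar^{5/4-\beta}\ge-A\nu$. Together with (2.23), this shows that
$$-A\nu\le\int_{\mathcal C_n}h=P(S\setminus\mathcal C_n)-\frac{c_0\delta}{\log n}.$$
Now (2.10) gives (2.19).

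**Conclusion.** Inequalities (2.15), (2.16) and (2.19) give $\sup_S|u-f|\lesssim r$. The $L^1$ bound follows from this and (2.10), which proves (i). If $S$ is the support of $f$, then $\mathcal C_n\to S$ almost surely in Hausdorff distance. By convexity, every compact subset of $S^\circ$ is eventually contained in $\mathcal C_n$. Part (ii) follows from (i) and the Borel–Cantelli lemma. □

## 3. The rate cannot be improved

In this section $R\ge d$, so that $\mathcal P_R$ contains all the $1$-Lipschitz densities on the unit cube.

### 3.1. Dimensions one and two.

Here the classical minimax bound suffices (Khas'minskii (1978)). For $K=[1/4,3/4]^d$ there is $c>0$ such that, for large $n$, every estimate $T_n$ satisfies
$$\sup_f\ \mathbb P_f\Big(\|T_n-f\|_{L^\infty(K)}\ge c(\log n/n)^{1/(d+2)}\Big)\ge c,$$
where $f$ ranges over the $1$-Lipschitz densities on $[0,1]^d$ that are bounded below by $1/2$.

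To recall why, add to the uniform density a mean-zero Lipschitz bump with height and radius of order $\eta$, at one of about $\eta^{-d}$ disjoint positions in $K$. The Kullback–Leibler divergences from the uniform sample are $O(n\eta^{d+2})$. Theorem 2.5 of Tsybakov (2009) then applies when $\eta$ is a small multiple of $(\log n/n)^{1/(d+2)}$.

So for $d\le2$ the cone estimate is minimax rate optimal in the uniform norm, including the power of the logarithm.

### 3.2. Higher dimensions.

For $d\ge3$ the rate $r_n$ is slower than $(\log n/n)^{1/(d+2)}$, which kernel estimates attain on interior compact sets. The loss is due to the estimate itself. It gains likelihood by dipping between the observations, and near a steep peak it can do so only by departing from $f$. Peng (2026) and Wang (2026) exploit the same competition between slope and noise in regression, with triangular waves that change with $n$. Wang also obtains fixed functions for $L^2$ loss, up to logarithmic factors. In the uniform norm one fixed peak gives the exact order.

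**Theorem 3.1.** *Let $d\ge3$. There are $c>0$ and $\sigma_0<1$, depending only on $d$ and $R$, with the following property. Suppose that $f\in\mathcal P_R$ and that*
$$f(x)=a-\sigma|x-z|$$
*on a ball around $z$ contained in $S$, where $a\ge1/R$ and $\sigma_0\le\sigma\le1$. Then almost surely, for all large $n$,*
$$\sup_{|x-z|\le r_n}|\hat f_n(x)-f(x)|\ge c\,n^{-1/(2d)}.$$

For example, $f$ may be a constant plus $\sigma(1/4-|x-z|)_+$ on the unit cube, with $z$ its center.

*Proof.* Take $z=0$ and write $\rho=|x|$. Let $\kappa,\varepsilon\in(0,1/8]$ be constants to be chosen, and put
$$\sigma_0=1-\varepsilon,\qquad\eta=\kappa r,\qquad B=B(0,2\eta),\qquad\tau=a-\sigma\eta .$$
Implied constants do not depend on $\kappa$ or $\varepsilon$, although the threshold for $n$ may depend on these and on $f$.

We work on the event of Section 2. There $B\subset\mathcal C_n$ for large $n$. Otherwise a half-ball of fixed radius, on which $f\ge a/2$, would miss $\mathcal C_n$, contradicting (2.10). Suppose, for a contradiction, that $|e|\le\varepsilon\eta$ on $B$.

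**A perturbation between the observations.** Let
$$D(x)=\min\Big(r^2,\ \min_i|x-X_i|\Big),\qquad\varphi=(u-\tau+D)_+\mathbf 1_B .$$
For large $n$, $\varphi$ vanishes where $\rho\ge3\eta/2$. On $B$,
$$u-t\varphi=(1-t)u+t\min(u,\tau-D).$$
Hence $u-t\varphi$ is nonnegative and $1$-Lipschitz for $0<t<1$. Lemma 2.2(i) gives $P_n(\varphi/u)\ge\lambda\int_B\varphi$.

For $v=u$ or $v=f$, write $G_v=(1-\tau/v)_+\mathbf 1_B$. At the observations, $\varphi/u=G_u$. Since $u\ge\tau$ where $\rho\le\eta/2$, we also have $\varphi\ge uG_u+D\mathbf 1_{\{\rho\le\eta/2\}}$. Therefore
$$\lambda\int_{\rho\le\eta/2}D\le\int_BG_u(\delta u-e)+(P_n-P)G_f+(P_n-P)(G_u-G_f).\tag{3.1}$$

**The gain.** By Bernstein's inequality, with probability at least $1-n^{-3}$ the ball $B$ contains at most $An\eta^d$ observations. Here $nr^{2d}=1$. So for a small constant $c_1$, the balls of radius $c_1r^2$ around the observations cover at most half of $B(0,\eta/2)$. Since $\lambda\ge1/2$ by (2.19), the left side of (3.1) is $\gtrsim r^2\eta^d$.

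**The cost.** We have $G_u\lesssim\eta$ and $\delta\lesssim r$. So the first term on the right of (3.1) is $\lesssim r\eta^{d+1}=\kappa r^2\eta^d$.

The function $G_f$ is deterministic and $\lesssim\eta$. By Bernstein's inequality, with probability at least $1-n^{-3}$ the second term is
$$\lesssim\eta\Big(\sqrt{\eta^d\log n/n}+\log n/n\Big)=o(r^2\eta^d).$$
The last equality uses $\log n/n=o(r^{d+2})$, which holds because $d\ge3$.

For the third term, put $\Gamma=G_u-G_f$. This function is Lipschitz and supported in $B$, with $|\Gamma|\lesssim\varepsilon\eta$ and $|\nabla\Gamma|\lesssim1$. Outside the shell $\{x\in B:|f-\tau|\le\varepsilon\eta\}$, whose volume is $\lesssim\varepsilon\eta^d$, we have $|\nabla\Gamma|\lesssim|\nabla e|+\varepsilon\eta$. The inequality $|\nabla u|^2\le1$ can be written on $B$ as
$$|\nabla e|^2\le1-\sigma^2+2\sigma\,\partial_\rho e .$$
Integrating by parts along rays and using $|e|\le\varepsilon\eta$, we get $\int_B|\nabla e|^2\lesssim\varepsilon\eta^d$. Hence $\int|\nabla\Gamma|^p\lesssim\varepsilon\eta^d$. Only a bounded number of cells of $\mathcal K_r$ meet $B$, so (2.5) gives
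$$|(P_n-P)\Gamma|\lesssim r^2\eta^d\big(\varepsilon\kappa+\kappa^{-d/q}\varepsilon^{1/p}\big).$$

Dividing (3.1) by $r^2\eta^d$, we arrive at
$$1\lesssim\kappa+\kappa^{-d/q}\varepsilon^{1/p}+o(1).$$
This is impossible for large $n$ if first $\kappa$ and then $\varepsilon$ are chosen small. Thus $\sup_B|\hat f_n-f|>\varepsilon\kappa r$ with probability at least $1-2n^{-2}$. The Borel–Cantelli lemma finishes the proof. □

Theorem 2.1 and the two lower bounds show that $r_n$ is the exact worst-case order of the uniform error over $\mathcal P_R$, for $R\ge d$, in every dimension. The cone estimate is therefore minimax rate optimal in the uniform norm if and only if $d\le2$.

## References

Ambrosio, L., Stra, F. and Trevisan, D. (2019) A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields*, 173, 433–477.

von Bahr, B. and Esseen, C.-G. (1965) Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36, 299–303.

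Birgé, L. and Massart, P. (1993) Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 97, 113–150.

Bronshtein, E. M. (1976) $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.*, 17, 393–398.

Carando, D., Fraiman, R. and Groisman, P. A tailor-made nonparametric density estimate. Preprint.

Dümbgen, L. and Rufibach, K. (2009) Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. *Bernoulli*, 15, 40–68.

Freedman, D. A. (1975) On tail probabilities for martingales. *Ann. Probab.*, 3, 100–118.

Gilbarg, D. and Trudinger, N. S. (1983) *Elliptic partial differential equations of second order*, 2nd ed. Springer, Berlin.

Grenander, U. (1956) On the theory of mortality measurement. II. *Skand. Aktuarietidskr.*, 39, 125–153.

Khas'minskii, R. Z. (1978) A lower bound on the risks of non-parametric estimates of densities in the uniform metric. *Theory Probab. Appl.*, 23, 794–798.

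Peng, J. (2026) Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.

Schmidt-Hieber, J. and Zamolodtchikov, P. (2024) Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli*, 30, 1845–1877.

Tsybakov, A. B. (2009) *Introduction to nonparametric estimation*. Springer, New York.

Wang, X. (2026) Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.
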